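# Coverage of credible intervals for a monotone regression quantile: a short proof by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression quantile is the point at which a monotone regression function reaches a given level. Chakraborty and Ghosal obtained the weak limit of its projection-posterior distribution and the limiting coverage of the resulting credible intervals. We give a short proof of these results that needs only three error moments and a derivative at one point. The quantile minimizes a random walk, whose steps we couple one at a time with Brownian increments. In the range of sieve dimensions covered by the theorem, the coupling errors are small enough to be added by the triangle inequality. No functional central limit theorem, maximal inequality or conditional weak convergence is used. We also recover the parametric contraction rate under two-stage sampling.

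*Keywords and phrases:* Monotone regression, projection-posterior, coverage, Chernoff's distribution, quantile coupling.

## 1. Introduction

Estimators under a monotonicity constraint typically converge at the cube-root rate to a non-Gaussian limit. This was shown by Prakasa Rao [17] for a density and by Brunk [2] for a regression function. Up to scale, the limit is Chernoff's distribution, the law of
$$Z=\arg\min\{W_1(t)+t^2:t\in\mathbb R\},$$
where $W_1$ is a two-sided standard Brownian motion with $W_1(0)=0$.

The scale involves an unknown derivative, which complicates interval estimation. Credible intervals avoid estimating it, but Cox [5] showed that nonparametric credible sets can have poor frequentist coverage. Chakraborty and Ghosal [3] studied intervals obtained by projecting unrestricted posterior samples on the monotone functions, an approach also used by Lin and Dunson [15]. They expressed the limiting coverage for a function value in terms of
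$$Z_B=\mathrm P(\Delta\le0\mid W_1),\qquad \Delta=\arg\min_{t\in\mathbb R}V(t),\qquad V(t)=W_1(t)+W_2(t)+t^2,$$
where $W_2$ is an independent copy of $W_1$. In [4], they obtained the limiting posterior and the same coverage formula for a regression quantile $f^{-1}(y_0)$.

The proof in [4] passes from the quantile to function values and then to a minimization problem. It takes from [3] a weak convergence result for a local process, a separate tightness result and the continuity of the law of $Z_B$, and applies the argmax theorem conditionally on the data. The shortest related argument we know is that of Groeneboom and Jongbloed [12], for a bootstrap analog at a fixed point. It applies the functional martingale central limit theorem twice and refers elsewhere for tightness. Wang and Ghosal [19] treated multivariate function values through max-min formulas.

In this paper, we prove the main result of [4], namely its Theorems 3.1 and 3.2, from a single first-moment bound. With $J$ bins, a posterior sample of the quantile minimizes a random walk with $J$ steps. A one-dimensional Berry–Esseen bound replaces the average error in a bin by a normal variable at a mean cost $O(J/n)$, and ignoring the prior costs the same. The hypothesis $J\ll n^{2/3}$ says exactly that this cost is negligible against the local signal $n^{-1/3}$ *in each individual step*. No cancellation between steps is therefore needed. The triangle inequality controls the whole walk, giving localization and the local limit together. We take the normal variables to be increments of two fixed Brownian motions, so the minimizer converges in probability, and the posterior statement follows by taking conditional expectations.

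Several of the devices are old. The representation of an isotonic inverse as a minimizer goes back to Groeneboom [10]. Durot [7] and Han and Kato [13] coupled isotonic regression with Brownian motion through much deeper strong approximation theorems. Quantile coupling of blocks appears in Major [16] and, for binned regression, in Brown et al. [1]. Our proof that $Z_B$ has no atoms is an elementary instance of the stratification method of Davydov et al. [6].

Section 2 describes the model and the posterior. The main result is stated in Section 3, and its application to two-stage sampling in Section 4. All proofs are in Section 5. They use no result from [3] or [4].

## 2. Model, prior and projection-posterior

We observe $D_n=\{(X_i,Y_i):i\le n\}$, where $Y_i=f_0(X_i)+\varepsilon_i$. The true distribution is denoted by $P_0$.

*Regression function.* The function $f_0:[0,1]\to\mathbb R$ is nondecreasing. At a point $\mu_0\in(0,1)$ it takes the value $y_0$ and has a derivative $f_0'(\mu_0)>0$.

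*Errors and predictors.* The errors are i.i.d. with mean $0$, variance $\sigma_0^2>0$ and $\mathrm E|\varepsilon_1|^3<\infty$. Independently of them, the $X_i$ are i.i.d. with a bounded positive density $g$ on $[0,1]$ that is continuous at $\mu_0$.

In [4], the errors are sub-Gaussian and $f_0'$ is locally Hölder continuous. Continuity of the design density is stated there only in Section 4, but a condition of this kind is implicit in the main theorem, whose constant involves the value $g(\mu_0)$.

*Prior and posterior.* Let $n^{1/3}\ll J\ll n^{2/3}$, $I_j=((j-1)/J,j/J]$ and $f=\sum_{j=1}^J\theta_j\mathbb 1_{I_j}$. Given $\sigma$, the $\theta_j$ have independent $\mathrm N(\zeta_j,\sigma^2/\rho_j)$ priors. The $\zeta_j$ are uniformly bounded, and the $\rho_j$ are uniformly bounded away from $0$ and $\infty$. Let $N_j$ and $\bar Y_j$ be the count and the mean response in the bin $I_j$, with $\bar Y_j=0$ if $N_j=0$. Under the Gaussian working likelihood, a posterior sample is
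$$\theta_j=\frac{N_j\bar Y_j+\rho_j\zeta_j}{N_j+\rho_j}+\frac{\sigma\xi_j}{\sqrt{N_j+\rho_j}},\tag{2.1}$$
where $\xi=(\xi_1,\dots,\xi_J)$ is a standard normal vector independent of $(D_n,\sigma)$.

*Error variance.* The marginal likelihood is maximized at
$$\hat\sigma_n^2=\frac1n\sum_j\sum_{i:X_i\in I_j}(Y_i-\bar Y_j)^2+\frac1n\sum_j\frac{N_j\rho_j}{N_j+\rho_j}(\bar Y_j-\zeta_j)^2.\tag{2.2}$$
The plug-in posterior takes $\sigma=\hat\sigma_n$ in (2.1). The full posterior under an $\mathrm{IG}(\tau_1,\tau_2)$ prior takes $\sigma^2=(\tau_2+n\hat\sigma_n^2/2)/\Gamma_n$, where $\Gamma_n\sim\mathrm{Gamma}(\tau_1+n/2,1)$ is independent of everything else. We allow both.

*Projection and regression quantile.* Let $\theta^*$ minimize $\sum_jw_j(\theta_j-u_j)^2$ over $u_1\le\dots\le u_J$, with any measurable choice if the minimizer is not unique. The definition in [4] has equal weights, while the proof there has weights proportional to $N_j$. We cover both by taking
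$$w_j\equiv1\quad\text{or}\quad w_j\equiv N_j/m,\qquad\text{where } m=ng(\mu_0)/J.$$
Put $f^*=\sum_j\theta_j^*\mathbb 1_{I_j}$ and $\mu=\inf\{x\in(0,1]:f^*(x)\ge y_0\}$, with $\inf\emptyset=1$. The projection-posterior $\Pi(\cdot\mid D_n)$ of $\mu$ is its conditional law given the data. The sieve-MLE $\hat\mu$ is defined in the same way, with $\bar Y_j$ in place of $\theta_j$.

*Notation.* We write $a_n\ll b_n$ if $a_n/b_n\to0$, $\Rightarrow$ for weak convergence, and $\Phi$ for the standard normal distribution function. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or on the bin. Inequalities are asserted for large $n$.

## 3. Limiting posterior and coverage

Let $b=f_0'(\mu_0)/2$ and $C_0=\{\sigma_0^2/(b^2g(\mu_0))\}^{1/3}$.

**Theorem 3.1.** *For every $x\in\mathbb R$,*
$$\Pi(n^{1/3}(\mu-\mu_0)\le x\mid D_n)\Rightarrow\mathrm P(C_0\Delta\le x\mid W_1),$$
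*and $P_0(n^{1/3}(\hat\mu-\mu_0)\le x)\to\mathrm P(C_0Z\le x)$.*

Let $Q_{n,\gamma}=\inf\{z:\Pi(\mu\le z\mid D_n)\ge1-\gamma\}$. The equal-tailed interval of credibility $1-\gamma$ is $I_{n,\gamma}=[Q_{n,1-\gamma/2},Q_{n,\gamma/2}]$.

**Theorem 3.2.** *For every $\gamma\in(0,1)$,*
$$P_0(\mu_0\in I_{n,\gamma})\to\mathrm P(\gamma/2\le Z_B\le1-\gamma/2).$$

By Lemma 5.4 below, the limit moves continuously from $1$ to $0$ as $\gamma$ goes from $0$ to $1$. Any target coverage can thus be reached by adjusting the credibility, as proposed in [3, 4].

## 4. Two-stage sampling

For completeness, we also derive the rate acceleration in [4], whose frequentist precursor is due to Tang et al. [18]. It plays no role in the proofs of Theorems 3.1 and 3.2.

Fix $\gamma\in(0,1)$. A first sample $D_{1,n}$ of size $n_1$, with $n_1/n\to p\in(0,1)$, gives the interval $I_{n_1,\gamma}=[\tilde\mu-\ell,\tilde\mu+\ell]$. A second sample $D_{2,n}$ of size $n_2=n-n_1$ has predictors drawn uniformly from this interval. It is analyzed under the Gaussian working model with mean $\alpha+\beta(x-\tilde\mu)$. Given $\sigma$, the priors $\alpha\sim\mathrm N(\alpha_*,\sigma^2\nu_1)$ and $\beta\sim\mathrm N(\beta_*,\sigma^2\nu_2)$ are independent, with fixed hyperparameters. The quantile is now $\mu=\tilde\mu+(y_0-\alpha)/\beta$.

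We require only that the plugged-in or sampled value of $\sigma$ be bounded in probability. This holds for the pooled marginal likelihood estimator and the inverse-gamma posterior used in [4], because in each stage the marginal likelihood estimator of $\sigma^2$ is at most the mean squared residual from the prior mean.

**Theorem 4.1.** *If $f_0'$ exists and is Hölder continuous of order $\kappa\ge1/2$ near $\mu_0$, then for every $M_n\to\infty$,*
$$\mathrm E_0\Pi(|\mu-\mu_0|>M_nn^{-1/2}\mid D_{1,n},D_{2,n})\to0.$$

## 5. Proofs

Our tool is the mean central limit theorem of Esseen [8], in the form of Goldstein [9, Theorem 1.1]. If $F_N$ is the distribution function of $\varepsilon_1+\dots+\varepsilon_N$, then
$$\int|F_N(\sigma_0\sqrt N\,x)-\Phi(x)|\,dx\le \frac{\mathrm E|\varepsilon_1|^3}{\sigma_0^3\sqrt N}.$$
The $\mathbb L_1$-distance between two distribution functions equals that between their inverses. Hence, for a standard normal $\eta$ and all $N\ge1$,
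$$\mathrm E\big|F_N^{-1}(\Phi(\eta))-\sigma_0\sqrt N\,\eta\big|\le\mathrm E|\varepsilon_1|^3/\sigma_0^2.\tag{5.1}$$
We also use the classical facts that the minimizer $Z$ is almost surely unique [14, Lemma 2.6] and has a density [11]. By Brownian scaling, the same holds for $\Delta$.

**Lemma 5.1.** *The integer $k^*=J\mu$ minimizes $\sum_{j\le k}w_j(\theta_j-y_0)$ over $k=0,\dots,J$.*

*Proof.* Note that $k^*$ is the number of $j$ with $\theta_j^*<y_0$. Split the sum as
$$\sum_{j\le k}w_j(\theta_j-\theta_j^*)+\sum_{j\le k}w_j(\theta_j^*-y_0).$$
The second term is smallest at $k^*$. Subtracting $\epsilon>0$ from $\theta_1^*,\dots,\theta_k^*$ preserves monotonicity, so the optimality of $\theta^*$ makes the first term nonnegative. For $k=k^*$, small negative $\epsilon$ is also allowed, so the first term vanishes there. ∎

*Scale.* Put
$$r=C_0n^{-1/3},\qquad h=\frac1{Jr},\qquad k_0=\lfloor J\mu_0\rfloor,\qquad t_k=(k-k_0)h.$$
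Thus $t_k$ is within $h$ of $(k/J-\mu_0)/r$. The conditions on $J$ and the definition of $C_0$ become
$$h\to0,\qquad mr\to\infty,\qquad \frac{h\sigma_0}{br}=\sqrt{hm}.\tag{5.2}$$

*Design.* Bernstein's inequality gives $P_0(|N_j-\mathrm EN_j|>\epsilon m)\le2e^{-c_\epsilon m}$ for each $\epsilon>0$. Since $m\gg n^{1/3}$, the Borel–Cantelli lemma shows that $\max_j|N_j-\mathrm EN_j|=o(m)$ almost surely. Until the proof of Theorem 4.1, we condition on a design sequence with this property. The limits obtained do not depend on the sequence, so dominated convergence removes the conditioning.

Choose $\delta>0$ such that $g\ge\frac23g(\mu_0)$ on $[\mu_0-\delta,\mu_0+\delta]\subset(0,1)$. Call a bin *inner* if it lies in this interval, and *outer* otherwise. Uniformly in $j$, the ratio $N_j/m$ is within $o(1)$ of the average of $g/g(\mu_0)$ over $I_j$. Therefore, for every fixed $K$,
$$\max_jN_j\le Cm,\qquad\min_{j\text{ inner}}N_j\ge m/2,\qquad\max_{|t_j|\le K}|N_j/m-1|\to0.\tag{5.3}$$
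Also $N_{\lceil Jx\rceil}/m\to g(x)/g(\mu_0)>0$ for almost every $x$, by Lebesgue's differentiation theorem. Bounded convergence then gives
$$J^{-1}\sum_j(1+N_j)^{-1/2}\to0.\tag{5.4}$$

**Lemma 5.2.** *For both choices of $\sigma$ in (2.1), $\sigma\to\sigma_0$ in probability and $\mathrm E\sigma^2\le C$.*

*Proof.* The second term of (2.2) has mean $O(J/n)$. Let $\mathbf f=(f_0(X_i))_{i\le n}$, and let $\mathbf M$ be the orthogonal projection of $\mathbb R^n$ that averages within bins. The first term is $n^{-1}\|\varepsilon-\mathbf M\varepsilon+\mathbf f-\mathbf M\mathbf f\|^2$. Here $\mathrm E\|\mathbf M\varepsilon\|^2\le J\sigma_0^2=o(n)$, and by monotonicity $\|\mathbf f-\mathbf M\mathbf f\|^2\le Cm(f_0(1)-f_0(0))^2=o(n)$. The law of large numbers for $\|\varepsilon\|^2/n$ gives the claims for $\hat\sigma_n$. They carry over to the full posterior because $2\Gamma_n/n\to1$ in probability and $\mathrm E(n/\Gamma_n)\le C$. ∎

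The next proposition is the core of the proof.

**Proposition 5.3.** *The data and the posterior sample can be constructed for each $n$, on one probability space with $W_1$ and $W_2$, so that $(W_1,D_n)$ is independent of $(W_2,\xi,\Gamma_n)$ and*
$$(\mu-\mu_0)/r\to\Delta,\qquad(\hat\mu-\mu_0)/r\to Z\qquad\text{in probability.}$$

*Proof.* Write $\sum^k$ for the signed sum $\sum_{j\le k}-\sum_{j\le k_0}$. Let $\bar f_j$ be the mean of the $f_0(X_i)$ in bin $j$, or $f_0(j/J)$ if the bin is empty. Define a walk, its drift and its clock by
$$S_k=\frac h{br}\sum\nolimits^kw_j(\theta_j-y_0),\qquad d_k=\frac h{br}\sum\nolimits^kw_j(\bar f_j-y_0),\qquad s_k=h\sum\nolimits^k_{j\text{ inner}}\frac{w_j^2m}{N_j}.$$
By Lemma 5.1, $k^*$ minimizes $S_k$. Given the design, $d_k$ and $s_k$ are nonrandom.

*Step 1: drift and clock.* For every fixed $K$ and all $k$,
$$\max_{|t_k|\le K}\big(|s_k-t_k|+|d_k-t_k^2|\big)\to0,\qquad|s_k|\le C|t_k|,\qquad d_k\ge ct_k^2-C.\tag{5.5}$$
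Indeed, differentiability gives $(\bar f_j-y_0)/(br)=2t_j+o(1)$ uniformly for bounded $t_j$. The first two assertions follow from this and (5.3) by summation.

For the third, monotonicity and $f_0'(\mu_0)>0$ give $(f_0(x)-y_0)/(x-\mu_0)\ge c$ for all $x\ne\mu_0$ in $[0,1]$. Thus $(\bar f_j-y_0)/r$ is at most $ct_j$ for $j\le k_0$, and at least $ct_{j-2}$ for $j\ge k_0+2$. All these bins contribute nonnegatively to $d_k$, and bin $k_0+1$ contributes $o(1)$. Keeping only the inner bins, where $w_j\ge1/2$, we get $d_k\ge c\min\{|t_k|,\delta/(2r)\}^2-C$. This suffices because $|t_k|\le1/r$.

*Step 2: coupling.* For inner $j$, define the independent standard normal variables
$$\eta_j=\frac{W_1(s_j)-W_1(s_{j-1})}{\sqrt{s_j-s_{j-1}}},\qquad\xi_j=\frac{W_2(s_j)-W_2(s_{j-1})}{\sqrt{s_j-s_{j-1}}}.$$
Let $T_j$ denote the sum of the errors in bin $j$. For inner $j$, set $T_j=F_{N_j}^{-1}(\Phi(\eta_j))$, and use fresh randomness to draw the individual errors from their conditional law given this sum. Draw $\Gamma_n$, and the errors and $\xi_j$ of the outer bins, independently of everything else. This produces the correct distributions and the asserted independence.

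Define $e_j$ by
$$\theta_j=\bar f_j+\frac{\sigma_0\eta_j+\sigma\xi_j}{\sqrt{N_j}}+e_j\quad(j\text{ inner}),\qquad\theta_j=\bar f_j+e_j\quad(j\text{ outer}).$$
By (5.2), $hw_j\sigma_0/(br\sqrt{N_j})=\sqrt{s_j-s_{j-1}}$ for inner $j$. The Gaussian terms therefore telescope:
$$S_k=W_1(s_k)+\frac\sigma{\sigma_0}W_2(s_k)+d_k+R_k,\qquad R_k=\frac h{br}\sum\nolimits^kw_je_j.\tag{5.6}$$

*Step 3: the remainder.* For inner $j$, (2.1) gives
$$e_j=\frac{T_j-\sigma_0\sqrt{N_j}\,\eta_j}{N_j}+\frac{\rho_j(\zeta_j-\bar Y_j)}{N_j+\rho_j}+\sigma\xi_j\Big(\frac1{\sqrt{N_j+\rho_j}}-\frac1{\sqrt{N_j}}\Big).\tag{5.7}$$
So $\mathrm E|e_j|\le C/m$ by (5.1), (5.3) and Lemma 5.2. For outer $j$, (2.1) and $\mathrm E|T_j|\le\sigma_0\sqrt{N_j}$ give $\mathrm E|e_j|\le C(1+N_j)^{-1/2}$. For these bins $|t_j|\ge\delta/(2r)$, so that $h/(rt_j^2)\le C/J$.

Every index $j$ in $\sum^k$ has $|t_j|\le|t_k|$. By the triangle inequality,
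$$\mathrm E\max_k\frac{|R_k|}{1+t_k^2}\le\frac{Ch}r\sum_j\frac{\mathrm E|e_j|}{1+t_j^2}\le\frac C{mr}\sum_j\frac h{1+t_j^2}+\frac CJ\sum_j\frac1{\sqrt{1+N_j}}\to0.\tag{5.8}$$
The convergence follows from (5.2), (5.4) and $\sum_jh/(1+t_j^2)\le\pi+h$.

*Step 4: the minimizer.* Every subsequence has a further subsequence along which, almost surely, $\max_k|R_k|/(1+t_k^2)\to0$ and $\sigma\to\sigma_0$. Fix such an outcome for which also $W_1(t)$ and $W_2(t)$ are $o(|t|)$ at infinity and $V$ has a unique minimizer. By (5.5) and (5.6),
$$S_k\ge ct_k^2-C'\ \text{ for all }k,\qquad\max_{|t_k|\le K}|S_k-V(t_k)|\to0\ \text{ for all }K,$$
where $C'$ depends on the outcome. As $S_{k^*}\le S_{k_0}=0$, the first relation keeps $t_{k^*}$ bounded. As every real number is a limit of grid points, the second shows that each limit point of $t_{k^*}$ minimizes $V$. Hence $t_{k^*}\to\Delta$ along the subsequence. Since $|t_{k^*}-(\mu-\mu_0)/r|\le h$, the first claim follows.

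For $\hat\mu$, replace $\theta_j$ by $\bar Y_j$ and $\sigma$ by $0$. Only the first term of (5.7) remains, the bound for outer bins is unchanged, and $W_2$ drops out of (5.6). The same argument gives the limit $Z$. ∎

*Proof of Theorem 3.1.* Let $A_n=\{n^{1/3}(\mu-\mu_0)\le x\}$ and $A=\{C_0\Delta\le x\}$. By the independence in Proposition 5.3,
$$\Pi(A_n\mid D_n)=\mathrm P(A_n\mid W_1,D_n),\qquad\mathrm P(A\mid W_1)=\mathrm P(A\mid W_1,D_n).$$
Since $\mathrm P(C_0\Delta=x)=0$, the proposition yields
$$\mathrm E\big|\Pi(A_n\mid D_n)-\mathrm P(A\mid W_1)\big|\le\mathrm E|\mathbb 1_{A_n}-\mathbb 1_A|\to0.\tag{5.9}$$
The same holds if the inequality defining $A_n$ is strict. The assertion on $\hat\mu$ follows directly from the proposition, as $Z$ has a density. ∎

**Lemma 5.4.** *The law of $Z_B$ has no atoms.*

*Proof.* Let $\phi(t)=\min\{\max(t,0),1\}$, which is the covariance of $W_i(t)$ and $W_i(1)$. Then $B_i=W_i-W_i(1)\phi$ is independent of $W_i(1)$. The variable $L=\min_{t\le0}V(t)$ is a function of $(B_1,B_2)$ and is almost surely negative. Up to a null set, $\Delta\le0$ means that $V(t)\ge L$ for all $t>0$, that is,
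$$W_1(1)+W_2(1)\ge T:=\sup_{t>0}\frac{L-B_1(t)-B_2(t)-t^2}{\phi(t)}.$$
The numerator is continuous, and negative near $0$ and near $\infty$, so $T$ is finite. Hence $Z_B=\psi(W_1(1))$, where $\psi(u)=\mathrm E[\Phi(u-T)\mid B_1]$ is strictly increasing. Given $B_1$, the variable $Z_B$ is thus a one-to-one function of a standard normal variable, and takes any fixed value with probability zero. ∎

*Proof of Theorem 3.2.* The posterior of $\mu$ has finite support. So $\mu_0\in I_{n,\gamma}$ if and only if
$$\Pi(\mu\le\mu_0\mid D_n)\ge\gamma/2\quad\text{and}\quad\Pi(\mu<\mu_0\mid D_n)<1-\gamma/2.$$
By (5.9) with $x=0$, both posterior probabilities converge in probability to $Z_B$. By Lemma 5.4, $Z_B$ almost surely equals neither $\gamma/2$ nor $1-\gamma/2$, and the result follows. ∎

This completes the proof of the main result. The two-stage rate needs, in addition, that the first-stage interval is not too short.

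**Lemma 5.5.** *The variables $n^{1/3}(\tilde\mu-\mu_0)$, $n^{1/3}\ell$ and $(n^{1/3}\ell)^{-1}$ are bounded in probability as $n\to\infty$.*

*Proof.* We first show that $H(x)=\mathrm P(C_0\Delta\le x\mid W_1)$ is almost surely continuous. Call $x$ a *right minimum* of a function if it minimizes that function over $[x,x+\epsilon]$ for some $\epsilon>0$. The process $\tilde V(t)=W_1(t)-W_2(t)+t^2$ is independent of $V$. By the law of the iterated logarithm, a fixed point is almost surely not a right minimum of $\tilde V$. By independence, neither is $\Delta$.

Now condition on $W_1$, and suppose that $\Delta$ has an atom at $x$. Then $x$ is a right minimum of $V$ with positive probability. By Blumenthal's zero-one law for $W_2(x+\cdot)-W_2(x)$, this probability is one. Replacing $W_2$ by $-W_2$ shows that $x$ is almost surely a right minimum of $\tilde V$ too. So $\Delta$ is a right minimum of $\tilde V$ with positive conditional probability, which can happen only for a null set of paths $W_1$.

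By (5.9), every subsequence has a further subsequence along which, almost surely, the posterior distribution function of $n_1^{1/3}(\mu-\mu_0)$ given $D_{1,n}$ converges to $H$ at all rationals. As $H$ is continuous, the convergence is uniform. The rescaled endpoints of $I_{n_1,\gamma}$ then stay bounded. They also stay apart, because the interval has posterior mass at least $1-\gamma$ and $H$ is uniformly continuous. ∎

*Proof of Theorem 4.1.* This is a rescaled form of the linear-model calculation in [4]. Stochastic orders refer to the joint law of the data and the posterior sample. Put
$$\beta_0=f_0'(\mu_0),\qquad\alpha_0=y_0+\beta_0(\tilde\mu-\mu_0),\qquad\vartheta=(\alpha,\ell\beta)^{T},$$
and define $\vartheta_0$ and $\vartheta_*$ likewise from $(\alpha_0,\beta_0)$ and $(\alpha_*,\beta_*)$. Let $\mathbf U$ be the second-stage design matrix with rows $(1,(X_i-\tilde\mu)/\ell)$. Its second column is i.i.d. uniform on $(-1,1)$, so $\mathbf U^T\mathbf U/n_2\to\mathrm{diag}(1,1/3)$ in probability. By Lemma 5.5 and the Hölder condition, the response vector is $\mathbf U\vartheta_0+\varepsilon+q$ with
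$$\|q\|_\infty=O_P(n^{-(1+\kappa)/3})=O_P(n^{-1/2}).$$

Let $\Omega=\mathrm{diag}(1/\nu_1,1/(\nu_2\ell^2))$ and $\mathbf G=\mathbf U^T\mathbf U+\Omega$. Given $\sigma$, the posterior of $\vartheta-\vartheta_0$ is normal with covariance $\sigma^2\mathbf G^{-1}$ and mean
$$\mathbf G^{-1}\{\mathbf U^T(\varepsilon+q)+\Omega(\vartheta_*-\vartheta_0)\}.$$
Here $\|\mathbf G^{-1}\|=O_P(1/n)$, and the vector in braces is $O_P(\sqrt n)+O_P(n^{1/3})$ by Lemma 5.5. Hence $\vartheta-\vartheta_0=O_P(n^{-1/2})$. This gives $\alpha-\alpha_0=O_P(n^{-1/2})$ and $\beta-\beta_0=O_P(n^{-1/6})$. Since $\beta_0>0$,
$$\mu-\mu_0=\frac{(\beta-\beta_0)(\tilde\mu-\mu_0)-(\alpha-\alpha_0)}\beta=O_P(n^{-1/2}),$$
which is the assertion. ∎
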